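\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Risk}{\mathcal{L}}
\newcommand{\Emp}{\hat{\mathcal{L}}_m}
\newcommand{\Rad}{\mathfrak{R}_m}
\newcommand{\ERad}{\hat{\mathfrak{R}}_m}
\newcommand{\CC}{\texttt{CC}}
\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{defi}{Definition}

\title{Rademacher Bounds for Classifier Chains:\\ Counterexamples and a Short Proof of a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the Rademacher generalization bound for classifier chains stated by Moura, Amini, Louhichi and Clausel. Our aim was a simpler proof at full strength. We cannot give one, because the statement is false, even for three independent fair labels. We prove a corrected bound instead. Its proof conditions on the inputs and the earlier labels, after which McDiarmid's inequality and symmetrization suffice. The correction makes two changes, and examples show that neither can be omitted. We also find, up to a constant factor, the values of the dependency coefficient $\rho$ that guarantee the original inequality. For a large sample size $m$ and confidence $4/5$, it holds when $\rho\ge C/m$, where it is vacuous, and it can fail when $\rho\le c/m$.
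\end{abstract}

\section{Introduction}

In multi-label classification, each observation carries $K$ binary labels, which may depend on one another. The classifier chain (\CC) method \cite{Read11,Read21} learns these labels one at a time and passes the earlier ones to each classifier as extra features. Its regret is studied in \cite{DWH12}, and its generalization error in relation to the label order in \cite{LT15}. When the extra features are predictions of classifiers fitted on the same sample, the augmented training examples are dependent. This is a case of learning with a sample-dependent hypothesis set, where the classical Rademacher bounds \cite{KP02,BM02} do not directly apply; general guarantees under stability assumptions are given in \cite{Foster19}. The closest work to ours is that of Moura, Amini, Louhichi and Clausel \cite{MALC}, who assume no stability. Using Rio's inequality for dependent sequences \cite{Rio00}, they state as their Theorem~2 that, for every $\delta\in(0,1)$, the $k$-th classifier satisfies
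\begin{equation}\label{eq:claim}
\Risk(\hat f_k)\le \Emp(\hat f_k)+\gamma_1+\rho+\Rad+\sqrt{\frac{s\log(1/\delta)}{2m^2}},
\qquad s=\sum_{\ell=1}^m(1+2m\gamma_{\ell+1})^2,
\end{equation}
with probability at least $1-\delta$. Here $\Rad$ is the expected Rademacher complexity of the loss class, and $\rho,\gamma_\ell$ are dependency coefficients, all recalled below. We know of no other proof of this statement and of no earlier correction.

\medskip\noindent\textbf{Contributions.}
We do not prove \eqref{eq:claim} in its stated generality, since it is false. Theorem~\ref{th:main} replaces it with a bound that holds under the same hypotheses. The Rademacher complexity becomes the empirical one, a term measuring the drift of the augmented features is added, and all the coefficients $\gamma_\ell$ disappear. The proof is the fixed-design argument familiar from regression, and it needs no concentration inequality for dependent variables. Theorem~\ref{th:status} concerns \eqref{eq:claim} exactly as written. It proves the inequality when the earlier classifiers are fixed, and when $(m-2)\rho\sqrt{\log(1/\delta)}\ge6$. It also gives counterexamples for all $\rho\le1/(20m)$. No result of \cite{MALC} is used.

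\medskip\noindent\textbf{Organization.}
Section~\ref{sec:frame} fixes the notation and gives the concentration step. Section~\ref{sec:bounds} proves the corrected bound and then examines \eqref{eq:claim}. Section~\ref{sec:conc} concludes.

\section{General Framework and Definitions}\label{sec:frame}

Write $[n]=\{1,\dots,n\}$. Let $(X_i,Y_i^{(1)},\dots,Y_i^{(K)})$, $0\le i\le m$, be i.i.d.\ examples in $\X\times\{-1,+1\}^K$. Those with $i\in[m]$ form the training sample, and the one with $i=0$ is a test example. For $j\in[K]$, let $\F_j$ be a class of functions from $\X\times\{-1,+1\}^{j-1}$ to $\{-1,+1\}$. As usual, the suprema and minimizers below are assumed measurable. We fix a step $k\in[K]$ and $\delta\in(0,1)$, and set
\[
Y_i=Y_i^{(k)},\qquad W_i=(X_i,Y_i^{(1)},\dots,Y_i^{(k-1)}),\qquad \W=(W_1,\dots,W_m),\qquad
\varepsilon=\sqrt{\frac{\log(1/\delta)}{2m}}.
\]

\subsection{\CC{} algorithm and Learning Objective}

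The algorithm starts from the feature map $g_1(x)=x$. At step $j$ it chooses $\hat f_j\in\F_j$ with the fewest errors on the pairs $(g_j(X_i),Y_i^{(j)})_{i\in[m]}$, breaking ties by a fixed rule applied to these pairs. It then sets $g_{j+1}(x)=(g_j(x),\hat f_j(g_j(x)))$. In particular, \emph{the map $g_k$ is determined by $\W$}.

Let $Z_i=g_k(X_i)$. The empirical and generalization errors of $f\in\F_k$ are
\[
\Emp(f)=\frac1m\sum_{i=1}^m h_i(f),\quad\text{where } h_i(f)=\mathbf 1_{f(Z_i)\ne Y_i}=\frac{1-Y_if(Z_i)}2,
\qquad \Risk(f)=\bar\E\,\frac{1-Yf(Z)}2 .
\]
Here $\bar\E$ integrates $(Z,Y)$ against the law $\bar{\mathcal D}_k$ of an augmented example. Since $g_k$ is random, the description of this law in \cite{MALC} has three natural readings:
\begin{itemize}
\item[(a)] the law of $(Z_0,Y_0)$ given $\W$, which gives the test error of the trained chain;
\item[(b)] the unconditional law of $(Z_0,Y_0)$;
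\item[(c)] the unconditional law of a uniformly chosen training pair $(Z_i,Y_i)$.
\end{itemize}
Theorems~\ref{th:main} and~\ref{th:status} and Proposition~\ref{pro:drift} hold under each of the three.

\subsection{Dependency measures}

Let $\mu=\E Y_0$ and $\eta(w)=\E[Y_0\mid W_0=w]$. Because the examples are i.i.d.,
\begin{equation}\label{eq:cond}
Y_1,\dots,Y_m\ \text{ are independent given $\W$, with }\ \Prob(Y_i=y\mid\W)=\frac{1+y\,\eta(W_i)}2 .
\end{equation}
Substituting \eqref{eq:cond} into \cite[Definition~1]{MALC} puts the dependency coefficients in the following form.

\begin{defi}
Let $A\subseteq[-1,1]$ be the closure of the range of $\eta$ (or its essential range, if suprema are understood as essential suprema). Set $\Gamma_n=0$ for $n\le0$, and
\[
\rho=\max_{a\in A}|a-\mu|,\qquad
\Gamma_n=\max_{a_1,\dots,a_n\in A}\ \sum_{y\in\{-1,+1\}^n}\left|\prod_{j=1}^n\frac{1+a_jy_j}2-\prod_{j=1}^n\frac{1+\mu y_j}2\right|\quad(n\ge1).
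\]
The coefficient $\gamma_\ell$ is $\Gamma_{|I_\ell|}$, where $I_\ell$ is the index set used in \cite{MALC}.
\end{defi}

That set is written $\{\ell+1,\dots,m\}$ but is said to have $m-\ell+1$ elements. Either convention may be used here. Indeed, summing out a coordinate shows that $\Gamma_n$ is nondecreasing, so both conventions give $\Gamma_{m-\ell}\le\gamma_\ell\le\Gamma_m$, which is all we need.

The concentration step concerns independent pairs only. It will be applied under the conditional law \eqref{eq:cond}.

\begin{pro}\label{pro:conc}
Let $(Z_i,Y_i)_{i\in[m]}$ be any independent pairs, not necessarily identically distributed, and let $\Psi=\sup_{f\in\F_k}\bigl(\E\Emp(f)-\Emp(f)\bigr)$. Then $\Psi\le\E\Psi+\varepsilon$ with probability at least $1-\delta$.
\end{pro}

This follows from the bounded differences inequality, the only external result on which our two theorems rely.

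\begin{theo}[McDiarmid \cite{McD89}]\label{th:mcd}
Let $\Psi$ be a real function of $m$ independent random variables that changes by at most $c$ when any one argument is changed. Then $\Prob(\Psi-\E\Psi\ge t)\le\exp(-2t^2/(mc^2))$ for all $t>0$.
\end{theo}

\noindent\textbf{Proof of Proposition~\ref{pro:conc}.}
Changing one pair changes each $\Emp(f)$, and hence $\Psi$, by at most $1/m$. Take $c=1/m$ and $t=\varepsilon$. \hfill$\square$

\section{Generalization Error Analyses}\label{sec:bounds}

Let $\sigma_1,\dots,\sigma_m$ be independent fair signs, independent of the data. With the normalization of \cite{MALC}, the empirical and expected Rademacher complexities of the loss class $\ell_{0/1}\circ\F_k$ are
\[
\ERad=\E_\sigma\sup_{f\in\F_k}\frac2m\Bigl|\sum_{i=1}^m\sigma_ih_i(f)\Bigr|,\qquad \Rad=\E\,\ERad .
\]
Removing the absolute value gives a quantity $r\le\ERad$ that depends on $Z_1,\dots,Z_m$ alone:
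\begin{equation}\label{eq:r}
r=\E_\sigma\sup_{f\in\F_k}\frac2m\sum_{i=1}^m\sigma_ih_i(f)=\E_\sigma\sup_{f\in\F_k}\frac1m\sum_{i=1}^m\sigma_if(Z_i).
\end{equation}
The equality holds because $2h_i(f)=1-Y_if(Z_i)$, the sum $\sum_i\sigma_i$ is centered, and the $-\sigma_iY_i$ are again independent fair signs. The next statement is the classical symmetrization inequality \cite{KP02,BM02}.

\begin{pro}\label{pro:sym}
In the setting of Proposition~\ref{pro:conc}, $\E\Psi\le\E r$.
\end{pro}

\noindent\textbf{Proof.}
Let $h_i'(f)$ be the losses on an independent copy of the pairs. Exchanging the $i$-th pair with its copy preserves the joint law, so
\[
\E\Psi\le\E\sup_f\frac1m\sum_i\bigl(h_i'(f)-h_i(f)\bigr)=\E\sup_f\frac1m\sum_i\sigma_i\bigl(h_i'(f)-h_i(f)\bigr)\le\E r .
\]
The first inequality is Jensen's, and the last splits the supremum in two. \hfill$\square$

\medskip
We can now state the corrected bound. It assumes nothing about the distribution or about the size of the earlier classes.

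\begin{theo}\label{th:main}
With probability at least $1-\delta$, every $f\in\F_k$, and in particular $\hat f_k$, satisfies
\begin{equation}\label{eq:main}
\Risk(f)\le\Emp(f)+\rho+\ERad+\Delta(f)+\sqrt{\frac{\log(1/\delta)}{2m}},
\qquad
\Delta(f)=\frac\mu2\Bigl(\frac1m\sum_{i=1}^mf(Z_i)-\bar\E f(Z)\Bigr).
\end{equation}
The drift $\Delta$ vanishes when the $k$-th label is balanced, that is, when $\mu=0$.
\end{theo}

\noindent\textbf{Proof.}
Given $\W$, the features $Z_1,\dots,Z_m$ are constants, and so is $r$ by \eqref{eq:r}. The labels are conditionally independent by \eqref{eq:cond}. Propositions~\ref{pro:conc} and~\ref{pro:sym} therefore show that
\begin{equation}\label{eq:fixed}
\E[\Emp(f)\mid\W]\le\Emp(f)+r+\varepsilon\qquad\text{for all }f\in\F_k
\end{equation}
with conditional probability at least $1-\delta$, and hence with probability at least $1-\delta$.

For $0\le i\le m$, the vector $Z_i$ is a function of $(W_0,\W)$, and $\E[Y_i\mid W_0,\W]=\eta(W_i)$ lies within $\rho$ of $\mu$. So under each of (a), (b) and (c),
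\begin{equation}\label{eq:rho}
\bigl|\bar\E[(Y-\mu)f(Z)]\bigr|\le\rho .
\end{equation}
It follows that
\[
\Risk(f)-\E[\Emp(f)\mid\W]
=\Delta(f)+\frac1{2m}\sum_{i=1}^m(\eta(W_i)-\mu)f(Z_i)-\frac12\bar\E[(Y-\mu)f(Z)]\le\Delta(f)+\rho .
\]
Add this to \eqref{eq:fixed} and use $r\le\ERad$. \hfill$\square$

\medskip
The proof of the corrected bound is complete. We turn to what can be said of the original inequality.

\begin{theo}\label{th:status}
Inequality \eqref{eq:claim} holds with probability at least $1-\delta$ in each of the following cases:
\begin{itemize}
\item[(i)] the map $g_k$ does not depend on the sample;
\item[(ii)] $(m-2)\,\rho\,\sqrt{\log(1/\delta)}\ge6$, in which case its right-hand side is at least $1$.
\end{itemize}
It is false in general:
\begin{itemize}
\item[(iii)] for every odd $m\ge1000$ and every $t\in[0,1/(20m)]$, there is a chain with $K=k=3$ and $\rho=t$ for which \eqref{eq:claim} with $\delta=1/5$ fails with probability at least $1/4$.
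\end{itemize}
\end{theo}

\noindent\textbf{Proof.}
(i) The pairs $(Z_i,Y_i)$ are i.i.d.\ and $\E\Emp(f)=\Risk(f)$. Propositions~\ref{pro:conc} and~\ref{pro:sym} give $\Risk(f)\le\Emp(f)+\Rad+\varepsilon$ for all $f$, with probability at least $1-\delta$. This implies \eqref{eq:claim}, since $s\ge m$.

\medskip
(ii) We first show that, for $n\ge1$,
\begin{equation}\label{eq:lower}
\Gamma_n\ge\min\{1,\rho\sqrt n/6\}.
\end{equation}
Up to constants, this is a special case of Kontorovich's tensorization inequality \cite[Theorem~1]{Kon24}; here is a direct proof. Choose $a\in A$ with $|a-\mu|=\rho$. For $0\le\tau\le n^{-1/2}$, the complex function $y\mapsto\prod_{j=1}^n(1+\mathrm i\tau y_j)$ has modulus $(1+\tau^2)^{n/2}\le\sqrt e$. Its expectation under independent signs of mean $b$ is $(1+\mathrm i\tau b)^n$. Hence
\[
\bigl|(1+\mathrm i\tau a)^n-(1+\mathrm i\tau\mu)^n\bigr|\le\sqrt e\,\Gamma_n .
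\]
Both powers have modulus at least $1$, and their arguments differ by $\theta=n|\arctan(\tau a)-\arctan(\tau\mu)|$. This angle is $0$ at $\tau=0$. It is at least $\rho\sqrt n/2$ at $\tau=n^{-1/2}$, because $\arctan'\ge1/2$ on $[-1,1]$. So some $\tau$ gives $\theta=\min\{\pi,\rho\sqrt n/2\}$, and then $\sqrt e\,\Gamma_n\ge2\sin(\theta/2)\ge2\theta/\pi$. As $\sqrt e<2$ and $\pi\sqrt e<6$, this proves \eqref{eq:lower}.

If $\rho\sqrt{m-1}\ge6$, then $\gamma_1\ge\Gamma_{m-1}\ge1$. Otherwise $\Gamma_n\ge\rho\sqrt n/6$ for $1\le n<m$, and
\[
\frac{s\log(1/\delta)}{2m^2}\ge2\log(1/\delta)\sum_{n=1}^{m-2}\Gamma_n^2\ge\frac{(m-2)^2\rho^2\log(1/\delta)}{36}\ge1 .
\]
In both cases the right-hand side of \eqref{eq:claim} is at least $1\ge\Risk(\hat f_k)$.

\medskip
(iii) The idea is to let the first two classifiers act as a random switch that turns on the capacity of the third. Let $X$ be uniform on $[0,1]$. Let $\E[Y^{(3)}\mid X]$ equal $t$ for $X<1/2$ and $-t$ otherwise. Let $Y^{(1)},Y^{(2)}$ be independent fair signs, independent of $(X,Y^{(3)})$. Then $\mu=0$ and $\rho=t$. Let each of $\F_1,\F_2$ consist of the two constant functions. Let $\F_3$ consist of the functions
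\[
f_B(x,u_1,u_2)=\begin{cases}+1&\text{if }u_1=u_2=+1\text{ and }x\in B,\\-1&\text{otherwise,}\end{cases}
\]
where $B$ is a finite union of intervals with rational endpoints.

Since $m$ is odd, $\hat f_1$ and $\hat f_2$ are the majority values of the first two labels. The event $G=\{\hat f_1\equiv+1,\ \hat f_2\equiv+1\}$ thus has probability $1/4$. The $X_i$ are almost surely distinct, so on $G$ some $f_B$ fits the sample and $\Emp(\hat f_3)=0$. On the other hand, \eqref{eq:rho} gives
\[
\Risk(f)\ge(1-t)/2>0.499\qquad\text{for every }f\in\F_3 .
\]

It remains to bound the other terms of \eqref{eq:claim}. For any $h\in\{0,1\}^m$ we have $2|\sum_i\sigma_ih_i|\le m+|\sum_i\sigma_i|$, so always $\ERad\le1+1/\sqrt m$. Outside $G$, all functions of $\F_3$ have the same loss vector, so $\ERad\le2/\sqrt m$ by Cauchy--Schwarz. Therefore
\[
\Rad\le\frac14+\frac2{\sqrt m}.
\]
By Cauchy--Schwarz again, and since $e^x-1\le2x$ on $[0,1]$,
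\[
\Gamma_m=\max_{a_j=\pm t}\E_\sigma\Bigl|\prod_{j=1}^m(1+a_j\sigma_j)-1\Bigr|\le\sqrt{(1+t^2)^m-1}\le t\sqrt{2m}\le\frac1{14\sqrt m}.
\]
As $\log5<2$, the last term of \eqref{eq:claim} is at most $(1+2m\Gamma_m)/\sqrt m\le1/\sqrt m+1/7$. On $G$, the right-hand side of \eqref{eq:claim} is therefore at most
\[
\frac1{14\sqrt m}+\frac1{20m}+\Bigl(\frac14+\frac2{\sqrt m}\Bigr)+\Bigl(\frac1{\sqrt m}+\frac17\Bigr)<0.491
\]
for $m\ge1000$. So \eqref{eq:claim} fails almost surely on $G$. \hfill$\square$

\medskip
The case $t=0$ is the quickest to check. The three labels are then fair coins, independent of each other and of the input, so all dependency coefficients vanish. On $G$, inequality \eqref{eq:claim} would give $1/2\le1/4+3/\sqrt m$.

In this example $\Delta=0$, so $\ERad$ cannot be replaced by $\Rad$ in Theorem~\ref{th:main}. The next example shows that $\Delta$ cannot be dropped either. It also shows that no other way of averaging the Rademacher term, and no change of constants, would repair \eqref{eq:claim}.

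\begin{pro}\label{pro:drift}
There is a chain with $K=k=3$ such that, for every odd $m$, we have $\rho=\gamma_\ell=0$ for all $\ell$, $\ERad\le4/\sqrt m$ on every sample, and $\Risk(\hat f_3)-\Emp(\hat f_3)=\Delta(\hat f_3)\ge1/2$ with probability at least $1/2$.
\end{pro}

\noindent\textbf{Proof.}
Let $X$ be uniform on $[0,1]$, let $Y^{(1)}$ be an independent fair sign, and let $Y^{(2)}=Y^{(3)}=+1$. Then $\mu=1$ and the dependency coefficients vanish. Let $\F_1$ consist of the two constants. Let $\F_2$ consist of the functions equal to $+1$ exactly when $x\in B$, for finite sets $B$. Let $\F_3=\{\phi,-\phi\}$, where $\phi(x,u_1,u_2)=\min\{u_1,u_2\}$. Each of these two functions contributes at most $2/\sqrt m$ to $\ERad$.

The constant $\hat f_1$ is a fair sign $U$. The classifier $\hat f_2$ equals $+1$ at every training input and, almost surely, $-1$ at the test input. Thus $\phi(Z_i)=U$ for $i\in[m]$, while $\phi(Z_0)=-1$. It follows that $\Risk(\phi)=1$ under (a) and (b), and $\Risk(\phi)=1/2$ under (c). When $U=+1$, the algorithm returns $\phi$, with $\Emp(\phi)=0$ and $\Delta(\phi)=(1-\bar\E\phi(Z))/2=\Risk(\phi)$. \hfill$\square$

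\medskip\noindent\textbf{Comments.}
The examples locate two gaps in the argument of \cite{MALC}. Write $\Phi=\sup_f(\Risk(f)-\Emp(f))$. Proposition~1 of that paper asserts that $\Phi$ concentrates around $\E\Phi$. Its proof averages over the $k$-th labels only, and so misses the randomness of $g_k$. In Theorem~\ref{th:status}(iii) with $t=0$, we have $\E\Phi=1/8$, yet $\Phi=1/2$ on an event of probability $1/4$, however large $m$ is.

The proof of Proposition~2 of that paper reaches an expectation, over the features, of a supremum of absolute deviations. It then replaces this by a quantity $\Pi_k$ in which the expectation stands inside the absolute value, whereas Jensen's inequality goes the other way. In our Proposition~\ref{pro:drift} we have $\Pi_k=0$, so the asserted bound would be $\E\Phi\le4/\sqrt m$, while in fact $\E\Phi=1/2$.

Both \eqref{eq:claim} and \eqref{eq:main} contain $\rho$, which does not decrease with $m$, so neither gives consistency when $\rho>0$. If each $\F_j$ has finite VC dimension $d_j$, the counting argument of Baum and Haussler \cite{BH89} gives a vanishing gap. Consider the fixed class of all functions on $\X$ obtained by chaining some $f_1\in\F_1,\dots,f_k\in\F_k$. By Sauer's lemma \cite{Sauer72}, $\F_j$ realizes at most $(m+1)^{d_j}$ sign patterns on any $m$ points. Choosing the patterns one step at a time, the chained class realizes at most $N=(m+1)^{d_1+\dots+d_k}$. By Massart's lemma \cite{Massart00}, a class with at most $N$ sign patterns has $r\le\sqrt{2\log N/m}$. Propositions~\ref{pro:conc} and~\ref{pro:sym}, applied to this class and to the i.i.d.\ pairs $(X_i,Y_i)$, give under reading (a)
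\[
\Risk(\hat f_k)\le\Emp(\hat f_k)+\sqrt{\frac{2(d_1+\dots+d_k)\log(m+1)}m}+\varepsilon
\]
with probability at least $1-\delta$.

\section{Conclusion and perspectives}\label{sec:conc}

The bound of \cite{MALC} cannot be proved as stated. It holds when the earlier classifiers are fixed. At a fixed confidence level it holds vacuously once $m\rho$ is large, and for small $m\rho$ there are counterexamples. Conditioning on the inputs and the earlier labels gives a valid replacement from the classical tools for independent variables.

Both counterexamples already work with $\rho=\gamma_\ell=0$. What they exploit is the dependence of the learned feature map on the sample, which coefficients of label dependence do not measure. A natural next step is to bound the drift $\Delta$ for specific base learners, for instance through the stability notions of \cite{Foster19}, and to study how it varies with the order of the chain.

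\end{document}
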